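\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks
\begin{document}
\title{Prescribed-Time Synchronization of Multiweighted and Directed Networks with a Separate Regulator for Each Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note studies prescribed-time (PT) synchronization of multiweighted and directed networks with Lipschitz node dynamics when every weight has its own time-varying regulator. For a common regulator, the divergence of one improper integral is decisive. We ask what replaces this test, and find two opposite answers. If the regulators are only required to be monotone, no algorithm can tell from the coupling matrices whether divergence of all their integrals guarantees PT synchronization, even for four cooperative weights with a strongly connected union. Suppose instead that the regulators lie in one Hardy field, as do all those built from powers, exponentials and logarithms, and that the frozen couplings have uniformly bounded transients. Then PT synchronization holds if and only if the instantaneous spectral gap has a divergent integral, and this integral gives the worst-case decay rate. No symmetry, balance or slow variation is needed. The transient bound is automatic for diagonal inner coupling with cooperative sum matrices. In that case we express the criterion through spanning forests, prove that it survives bounded measurable factors on all links, and locate the threshold above which the input vanishes at the prescribed time. An example shows that accelerating a cooperative weight can destroy PT synchronization for every coupling strength.
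\end{abstract}

\section{Introduction}
The nodes of a complex network often interact through several kinds of links at once, and each kind, called a weight, has its own directed topology \cite{Liu}. Many tasks require the nodes to agree by a deadline $T$ chosen in advance.

Prescribed-time (PT) control meets such a deadline with a gain that is unbounded near $T$. Song {\it et al.} \cite{Song} developed this method for regulation, and Wang {\it et al.} \cite{Wang} for consensus. Xu and Liu \cite{XL} wrote the gain as $1/\C(t)$ with a decreasing regulator $\C$, and identified
\begin{align}\label{old}
\int_0^T\frac{dt}{\C(t)}=+\infty
\end{align}
as the mechanism behind PT stability. They applied it to multiweighted and directed complex networks (MWDCNs) in which all weights share one regulator. For linear time-varying systems, Shakouri \cite{Sha} studied PT attractivity and frozen eigenvalues. Abdel Aal {\it et al.} \cite{AA} bracketed PT attractivity between two integrals of logarithmic norms, and left open a verifiable criterion for non-normal matrices.

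Related questions arise in consensus theory. Moreau \cite{Mor} showed that persistent directed links need not produce agreement. They do under cut balance (Hendrickx and Tsitsiklis \cite{HT}) or arc balance (Shi and Johansson \cite{SJ}), and Martin and Girard \cite{MG} gave a sufficient condition that allows a slowly growing imbalance. In simulated annealing, Hajek \cite{Haj}, Tsitsiklis \cite{Tsi}, and Niemiro and Pokarowski \cite{NP} obtained exact conditions for Markov chains whose transition probabilities are comparable to powers of a single small parameter. Blondel and Olshevsky \cite{BO} proved that discrete-time consensus under arbitrary switching is decidable.

Different weights use different channels and actuators, so it is natural to give each its own regulator $\C_w$. Is it then enough that every $\C_w$ satisfies (\ref{old})? If not, which improper integral decides? The coupling matrices at different times no longer commute, their left eigenvectors move, and the imbalance between links may grow arbitrarily fast. Our answers are as follows.

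1. For regulators in a Hardy field and frozen couplings with uniformly bounded transients, the deciding integral is that of the instantaneous spectral gap (Theorem \ref{main}). The criterion is necessary and sufficient, and it gives the decay rate. It allows competitive links and non-diagonal inner coupling, which lie outside \cite{Mor,HT,SJ,MG,Haj,Tsi,NP}.

2. For diagonal inner coupling with cooperative sum matrices, the transient bound holds automatically. For regulators in a Hardy field, we then obtain a spanning-forest formula and the threshold for a vanishing input (Theorem \ref{coop}), and robustness to bounded measurable factors on the links (Theorem \ref{rob}).

3. Consider cooperative weights with identity inner coupling, and ask whether (\ref{old}) for every weight guarantees PT synchronization. Within Hardy fields, finitely many linear programs decide this (Corollary \ref{pow}). For the monotone regulators of \cite{XL}, it is undecidable, already for four weights (Theorem \ref{und}).

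Section \ref{pre} collects the tools and proves a matrix version of (\ref{old}). Section \ref{net} treats the networks, Section \ref{ex} works out examples, and Section \ref{con} concludes.

\section{Preliminaries}\label{pre}
Throughout, $N\ge2$, $\|\cdot\|$ is the maximum norm, and $\osc\xi=\max_i\xi_i-\min_i\xi_i$. Limits are taken as $t\to T^-$. A matrix $M\in R^{N\times N}$ with zero row sums is \emph{cooperative} if $M_{ij}\ge0$ for $i\ne j$. Its digraph has an arc $(i,j)$ when $M_{ij}>0$, that is, when $i$ listens to $j$. A \emph{forest} is a set of arcs with no cycle and with at most one arc leaving each node. Nodes with no leaving arc are its \emph{roots}. Let $\sigma_k(M)$ be the sum of $\prod_{(i,j)\in F}M_{ij}$ over all forests $F$ with $k$ roots.

\begin{definition}
A \emph{regulator} is a positive continuous function on $[0,T)$. It is \emph{admissible} if it decreases to zero and satisfies (\ref{old}), as in \cite[Lemma 2]{XL}.
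\end{definition}

\begin{definition}
A \emph{Hardy field} is a field of germs at $T^-$ of differentiable real functions that is closed under differentiation. We require it to contain $t$ and the constants.
\end{definition}

The substitution $x=1/(T-t)$ gives the usual notion at $+\infty$. Near $T$, each element is positive, negative or identically zero, which orders the field. Each element is therefore eventually monotone and has a limit in $[-\infty,+\infty]$. In particular, \emph{a bounded element has an absolutely integrable derivative}. The functions built from $t$ by arithmetic, $\exp$ and $\ln$ form a Hardy field, which contains all regulators listed in \cite{XL}. Every Hardy field lies in a real closed Hardy field \cite{Ros}.

We use three published results.

\begin{lemma}[Kreiss matrix theorem {\cite[Thm.~2.3.2]{KL}}]\label{kreiss}
Let $\mathcal A$ be a set of $m\times m$ matrices with $\sup\{\|e^{\theta A}\|:A\in\mathcal A,\ \theta\ge0\}<\infty$. There is a constant $K$ such that each $A\in\mathcal A$ admits a complex matrix $S$ with the following properties. The entries of $S$ and $S^{-1}$ have modulus at most $K$, the matrix $SAS^{-1}=(b_{ij})$ is upper triangular, and the numbers $\rho_i=-\re b_{ii}$ satisfy
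\begin{align*}
0\le\rho_1\le\cdots\le\rho_m,\qquad |b_{ij}|\le K\rho_i\quad(i<j).
\end{align*}
\end{lemma}

\begin{lemma}[\cite{CA,AC}]\label{forest}
If $M$ is cooperative, then $\det(\lambda I-M)=\sum_{k=1}^N\sigma_k(M)\lambda^k$, and every eigenvalue satisfies the Dmitriev--Dynkin bound $-\re\lambda\ge|\lambda|\sin(\pi/N)$.
\end{lemma}

A probabilistic automaton has a finite state set $Q$, an initial state $q_0$, an accepting set $Q_+$, and a rational stochastic matrix $\Pi_a$ for each letter $a$. It accepts the word $a_1\cdots a_j$ with probability $\sum_{q\in Q_+}(\Pi_{a_1}\cdots\Pi_{a_j})_{q_0q}$. Its \emph{value} is the supremum of this probability over all finite words.

\begin{lemma}[Gimbert and Oualhadj \cite{GO}]\label{value}
It is undecidable whether a probabilistic automaton has value $1$.
\end{lemma}

Two letters suffice here. Indeed, add to the state a pointer into the alphabet, let one letter advance the pointer cyclically, and let the other apply the letter pointed to. This preserves the value.

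We now extend the scalar PT stability lemma of \cite{XL} to matrices.

\begin{lemma}\label{key}
Let $A:[0,T)\to R^{m\times m}$ be continuous with entries in a Hardy field, and suppose that for some $t_0<T$,
\begin{align}\label{peak}
\sup\{\|e^{\theta A(t)}\|:\ \theta\ge0,\ t_0\le t<T\}<\infty .
\end{align}
Put $\alpha(t)=-\max\re\lambda(A(t))$ and $\Lambda(t)=\int_0^t\alpha$. Then $\delta=\lim(T-t)\alpha(t)$ exists in $[0,+\infty]$. Fix $H\ge0$, and call a $C^1$ function $z$ a trajectory if $\|\dot z-Az\|\le H\|z\|$. For every $\varepsilon\in(0,1)$ the following hold.

(a) Every trajectory satisfies $\|z(t)\|=O(e^{-(1-\varepsilon)\Lambda(t)})$.

(b) There are $s<T$, $\xi\in R^m$ and $c>0$ such that every trajectory with $z(s)=\xi$ satisfies $\|z(t)\|\ge ce^{-(1+\varepsilon)\Lambda(t)}$ on $[s,T)$.

(c) If $\delta>1$, and the eigenvalues of $A(t)$ satisfy $|\lambda|\le K'|\re\lambda|$ near $T$ for a constant $K'$, then $A(t)z(t)\to0$ for every trajectory.
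\end{lemma}

\begin{IEEEproof}
Let $\HH$ be a real closed Hardy field containing the entries of $A$. Apply Lemma \ref{kreiss} to $\{A(t):t\ge t_0\}$, with an integer $K$. We first show that $S(t)$ can be chosen with finite total variation.

The conclusion of Lemma \ref{kreiss} says that a finite system of polynomial equations and inequalities with integer coefficients is solvable. The parameters are the entries of $A$, and the unknowns are the real and imaginary parts of $S$, $S^{-1}$ and $(b_{ij})$. By the Tarski--Seidenberg theorem \cite[Ch.~2]{BPR}, solvability is equivalent to a Boolean combination of polynomial sign conditions on $A$, the same over every real closed field. These conditions hold for $A(t)$ at all $t\ge t_0$, so they hold for the germ of $A$ in $\HH$. The system is thus solvable in $\HH$. Hence we may choose $S(t)$ near $T$ with real and imaginary parts in $\HH$. Since $S$ is bounded, $\|\dot S\|$ is integrable. Also $\rho_i\in\HH$ and $\rho_1=\alpha$, so $\delta$ exists.

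Multiply $S$ on the left by $\mathrm{diag}(\omega,\omega^2,\ldots,\omega^m)$ with a large constant $\omega$. This multiplies $b_{ij}$ by $\omega^{i-j}$, so we may assume $\sum_{j>i}|b_{ij}|\le\varepsilon\rho_i$. Then $y=Sz$ satisfies
\begin{align}\label{tri}
\dot y_i=b_{ii}y_i+\sum_{j>i}b_{ij}y_j+\zeta_i,\qquad|\zeta_i|\le r(t)\|y\|,
\end{align}
where $r\in\HH$ is a constant multiple of $1+\sum_{i,j}(|\re\dot S_{ij}|+|\operatorname{Im}\dot S_{ij}|)$. As $r$ is integrable, the limit of $(T-t)r(t)$ must be zero. The differential inequalities below hold almost everywhere near $T$.

(a) At an index where $|y_i|=\|y\|$, (\ref{tri}) gives $\frac{d}{dt}\|y\|\le(-(1-\varepsilon)\alpha+r)\|y\|$. Integration proves the claim.

(b) Let $p\ge1$ be the number of indices $i$ such that $\rho_i\le(1+\beta)\alpha$ in $\HH$ for every real $\beta>0$. Fix $\beta>0$ such that $\rho_i>(1+\beta)\alpha$ near $T$ for all $i>p$. Decrease $\varepsilon$ so that $(1+\varepsilon)^2\le(1-\varepsilon)(1+\beta)$. Put $V_1=\max_{i\le p}|y_i|$ and $V_2=\max_{i>p}|y_i|$, with $V_2=0$ if $p=m$. As long as $V_2<V_1$, (\ref{tri}) gives
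\begin{align*}
\dot V_1\ge-\big((1+\varepsilon)^2\alpha+r\big)V_1,\qquad
\dot V_2\le-(1-\varepsilon)(1+\beta)\alpha V_2+rV_1 ,
\end{align*}
and hence $\frac{d}{dt}(V_2/V_1)\le2r$. Choose $s$ so late that all these estimates apply and $\int_s^T2r<1$.

The equation $V_2(s)=0$ defines the spectral subspace of $A(s)$ for the eigenvalues with $-\re\lambda\le(1+\beta)\alpha(s)$. This subspace is closed under conjugation, so it contains a real vector $\xi\neq0$. If $z(s)=\xi$, then $V_2<V_1$ persists up to $T$, and $V_1\ge ce^{-(1+\varepsilon)^2\Lambda}$. Since $\varepsilon$ can be arbitrarily small, (b) follows.

(c) Take $\varepsilon$ with $(1-\varepsilon)\delta>1$. By (a), $\|y\|=O(T-t)$, so $r\|y\|\to0$. Put $Y_i=\rho_i|y_i|$. Since $|b_{ij}|\le\rho_i\le\rho_j$ for $j>i$,
\begin{align*}
\dot Y_i\le\rho_i\Big[-\Big(1-\frac{\dot\rho_i}{\rho_i^2}\Big)Y_i+\sum_{j>i}Y_j+r\|y\|\Big].
\end{align*}
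The element $\dot\rho_i/\rho_i^2$ of $\HH$ has a limit. By L'Hospital's rule, this limit equals $\lim\rho_i^{-1}/(T-t)\le1/\delta<1$. Moreover, $\int^T\rho_i=\infty$. Therefore $Y_i\to0$ successively for $i=m,m-1,\ldots,1$. As $|b_{ii}|\le K'\rho_i$, we obtain $SAz=(b_{ij})y\to0$, and so $Az\to0$.
\end{IEEEproof}

\begin{remark}
Changes of variables with integrable derivative go back to Levinson \cite{Lev}. Here the Kreiss theorem supplies one although the eigenvalues may coalesce or have different orders. Lemma \ref{key} answers the question of \cite{AA} for matrices over a Hardy field that satisfy (\ref{peak}). That condition cannot be dropped. The matrix
\begin{align*}
A(t)=\begin{pmatrix}0&1\\-4(T-t)^{-2}&-4(T-t)^{-1}\end{pmatrix}
\end{align*}
has $\alpha=2/(T-t)$, yet $z=(T-t,-1)^{\top}$ solves $\dot z=Az$.
\end{remark}

The last lemma shows that monotonicity, unlike membership in a Hardy field, leaves the ratios of the gains unrestricted.

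\begin{lemma}\label{clock}
Let $g_1,\ldots,g_W$ be positive $C^1$ functions on $[0,\infty)$ with infinite integrals. There is an increasing $C^1$ bijection $\theta:[0,T)\to[0,\infty)$ for which all $\C_w=1/(\dot\theta\,g_w(\theta))$ are admissible.
\end{lemma}

\begin{IEEEproof}
Put $\phi(\theta)=c\exp\int_0^\theta(1+\sum_w|g_w'|/g_w)$, with $c$ chosen so that $\int_0^\infty d\theta/\phi=T$. Solve $\dot\theta=\phi(\theta)$, $\theta(0)=0$. Since $(\ln(\phi g_w))'\ge1$, each $\C_w$ decreases to zero. Also $\int_0^Tdt/\C_w=\int_0^\infty g_w=\infty$.
\end{IEEEproof}

\section{PT synchronization for MWDCNs with separate regulators}\label{net}
Consider $N$ nodes with states $x_i\in R^n$ and dynamics
\begin{align}\label{model}
\dot x_i=f(x_i)+u_i,\qquad u_i=\sum_{w=1}^W\frac{\eta}{\C_w(t)}\sum_{j=1}^NM^w_{ij}\Gamma^wx_j .
\end{align}
Here $\eta>0$ is the coupling strength, the outer coupling matrices (OCMs) $M^w$ have zero row sums, and $\Gamma^w=(\gamma^w_{de})$ are the inner coupling matrices (ICMs). Equal regulators give the model of \cite{XL}. Pinning control is included: regard the target as a node that listens to nobody, and the pinning term as one more weight.

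\begin{definition}
Network (\ref{model}) realizes PT synchronization if $E(t)=\max_{i,j}\|x_i(t)-x_j(t)\|\to0$ for every initial state.
\end{definition}

\begin{assumption}\label{lip}
$\|f(x)-f(\tilde x)\|\le H\|x-\tilde x\|$ for all $x,\tilde x\in R^n$.
\end{assumption}

This is stronger than the one-sided condition of \cite{XL}, although the example there satisfies it. Under the one-sided condition no coupling is necessary for some $f$: with $f(x)=-c(x^{1/3}+x^3)$ and large $c$, all nodes reach zero before $T$. Under Assumption \ref{lip}, solutions extend both forward and backward on $[0,T)$, so we may prescribe the state at any time $s<T$.

\subsection{Regulators in a Hardy field}
Let $z$ stack the errors $x_i-x_N$, $i<N$, and put $\widetilde M^w=(M^w_{ij}-M^w_{Nj})_{i,j<N}$. Then
\begin{align}\label{err}
\|\dot z-A(t)z\|\le H\|z\|,\qquad A(t)=\sum_{w=1}^W\frac{\eta}{\C_w(t)}\widetilde M^w\otimes\Gamma^w .
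\end{align}
Define $\alpha$, $\Lambda$ and $\delta$ from this matrix as in Lemma \ref{key}. Thus $\alpha(t)$ is the spectral gap of the coupling frozen at time $t$.

\begin{assumption}\label{hardy}
The regulators $\C_1,\ldots,\C_W$ lie in one Hardy field $\HH$.
\end{assumption}

\begin{theorem}\label{main}
Suppose Assumptions \ref{lip} and \ref{hardy} hold and $A(t)$ satisfies (\ref{peak}). Then (\ref{model}) realizes PT synchronization if and only if
\begin{align}\label{new}
\int_0^T\alpha(t)\,dt=+\infty .
\end{align}
Moreover, for each $\varepsilon\in(0,1)$, every solution satisfies $E=O(e^{-(1-\varepsilon)\Lambda})$, and some solution satisfies $E\ge ce^{-(1+\varepsilon)\Lambda}$ near $T$ with $c>0$.
\end{theorem}

\begin{IEEEproof}
We have $\|z\|\le E\le2\|z\|$. The upper bound follows from (\ref{err}) and Lemma \ref{key}(a). For the lower bound, prescribe the error $\xi$ of Lemma \ref{key}(b) at time $s$. Since $\alpha\ge0$ near $T$, the function $\Lambda$ either tends to $+\infty$ or stays bounded, which proves the criterion.
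\end{IEEEproof}

\begin{remark}
Condition (\ref{peak}) holds if one norm of $z$ is nonincreasing under every frozen coupling. This covers the matrix inequalities of \cite{XL} with a common regulator. It also covers all symmetric OCMs and ICMs, with entries of any sign, provided $\alpha\ge0$ near $T$.
\end{remark}

For directed networks, the main case is the following analogue of the sum matrix assumption in \cite{XL}. Individual weights may still be competitive.

\begin{assumption}\label{sum}
The ICMs are diagonal, and for $t_0\le t<T$ the sum matrices
\begin{align*}
M^{[d]}(t)=\sum_{w=1}^W\frac{\eta\,\gamma^w_{dd}}{\C_w(t)}M^w,\qquad d=1,\ldots,n,
\end{align*}
are cooperative.
\end{assumption}

Put $\nu_d=\sigma_1(M^{[d]})/\sigma_2(M^{[d]})$, with $\nu_d=0$ when $\sigma_1(M^{[d]})=0$.

\begin{theorem}\label{coop}
Under Assumptions \ref{lip}--\ref{sum}, condition (\ref{peak}) holds, and (\ref{model}) realizes PT synchronization if and only if
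\begin{align}\label{for}
\int_{t_0}^T\nu_d(t)\,dt=+\infty,\qquad d=1,\ldots,n.
\end{align}
In that case, if $\delta>1$, all inputs $u_i$ tend to zero along every solution. If $\delta<1$, some input is unbounded along some solution.
\end{theorem}

\begin{IEEEproof}
Each $e^{\theta M^{[d]}(t)}$ is stochastic and does not increase $\osc$, which gives (\ref{peak}). The spectrum of $A(t)$ is the union of the spectra of the $M^{[d]}(t)$, with one zero removed from each. For fixed $d$, denote the remaining eigenvalues by $-\lambda_2,\ldots,-\lambda_N$, and put $\alpha_d=\min_k\re\lambda_k$. By Lemma \ref{forest}, either $\nu_d=\alpha_d=0$ or $1/\nu_d=\sum_k\re(1/\lambda_k)$. In the second case the $k$th term lies between $\sin^2(\pi/N)/\re\lambda_k$ and $1/\re\lambda_k$. Hence
\begin{align*}
\sin^2(\pi/N)\,\nu_d\le\alpha_d\le(N-1)\nu_d .
\end{align*}
Now $\alpha=\min_d\alpha_d$. Since the $\nu_d$ lie in $\HH$, one of them is the smallest at all times near $T$. So (\ref{new}) is equivalent to (\ref{for}).

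If $\delta>1$, Lemmas \ref{forest} and \ref{key}(c) give $Az\to0$, that is, $u_i-u_N\to0$. In each dimension the input is nonpositive at a node with the largest state and nonnegative at a node with the smallest. Thus $u_i\to0$.

If $\delta<1$, take the slow solution of Theorem \ref{main} with $(1+\varepsilon)\delta<1$. It satisfies $\|z\|/(T-t)\to\infty$. Bounded inputs would make $\dot z$ bounded, and $z\to0$ would then force $\|z\|=O(T-t)$, a contradiction.
\end{IEEEproof}

Now let $\Gamma^w=I$, and let the OCMs be cooperative with $\sigma_1(\sum_wM^w)>0$. Let $\mathcal F_k$ consist of the forests with $k$ roots in which each arc $(i,j)$ carries a label $w$ with $M^w_{ij}>0$. For $\ell\in R^W$, let $\ell(F)$ be the sum of $\ell_w$ over the labelled arcs of $F$, and define
\begin{align*}
L(\ell)=\max_{F\in\mathcal F_1}\ell(F)-\max_{F\in\mathcal F_2}\ell(F).
\end{align*}

\begin{corollary}\label{pow}
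In this setting, under Assumption \ref{lip}:

(a) for $\C_w=(T-t)^{\ell_w}$, PT synchronization holds if and only if $L(\ell)\ge1$;

(b) it holds for all admissible regulators satisfying Assumption \ref{hardy} if and only if $L\ge1$ on $[1,\infty)^W$. One linear program for each $F\in\mathcal F_2$ decides this.
\end{corollary}

\begin{IEEEproof}
Expand $\sigma_1$ and $\sigma_2$ over labelled forests. Up to bounded positive factors, $\nu_d$ equals $\exp L(-\ln\C_1,\ldots,-\ln\C_W)$. This proves (a) and the necessity in (b). Since $L(\ell+c\one)=L(\ell)+c$, the condition in (b) gives $L(\ell)\ge\min_w\ell_w$ on $R^W$. Then $\nu_d\ge c\min_w1/\C_w$ with $c>0$. Near $T$ this minimum equals one fixed $1/\C_w$, so (\ref{for}) holds. Finally, for fixed $F\in\mathcal F_2$, minimizing $\max_{F'\in\mathcal F_1}\ell(F')-\ell(F)$ over $[1,\infty)^W$ is a linear program.
\end{IEEEproof}

\begin{remark}
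The exponent $L$ is the counterpart of the Freidlin--Wentzell eigenvalue exponent \cite{FW} and of the critical depth in annealing \cite{Haj,Tsi}. Theorems \ref{main} and \ref{coop} do not require the gains to be powers of one parameter.
\end{remark}

\subsection{Uncertain link strengths}
A Hardy field is a rigid class, so we show next that only the orders of magnitude of the links matter. Let $X^{[d]}$ and $F^{[d]}$ collect the $d$th coordinates of the $x_i$ and the $f(x_i)$. Consider
\begin{align}\label{rough}
\dot X^{[d]}=F^{[d]}+\widehat M^{[d]}(t)X^{[d]},\qquad d=1,\ldots,n,
\end{align}
where the $\widehat M^{[d]}$ are measurable, locally bounded, and cooperative on $[t_0,T)$. For $t\ge s\ge t_0$, their transition matrices $\Phi_d(t,s)$ are stochastic. The Dobrushin coefficient
\begin{align*}
\tau(\Phi)=\max_{\xi\in[0,1]^N}\osc\Phi\xi=1-\min_{i,j}\sum_k\min(\Phi_{ik},\Phi_{jk})
\end{align*}
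is submultiplicative and at most $1$. Call dimension $d$ \emph{ergodic} if $\tau(\Phi_d(t,s))\to0$ for every $s\in[t_0,T)$.

\begin{lemma}\label{lin}
Under Assumption \ref{lip}, (\ref{rough}) realizes PT synchronization if and only if every dimension is ergodic.
\end{lemma}

\begin{IEEEproof}
We have $\osc F^{[d]}\le HE$. Variation of constants and Gronwall's inequality show that $E$ is bounded and
\begin{align}\label{duh}
\osc\big(X^{[d]}(t)-\Phi_d(t,s)X^{[d]}(s)\big)\le(e^{H(T-s)}-1)E(s).
\end{align}
If all dimensions are ergodic, let $t\to T$ and then $s\to T$ to get $E\to0$.

Suppose $d$ is not ergodic. By submultiplicativity, for all sufficiently late $s$ we have $\tau(\Phi_d(t,s))\ge1/2$ for every $t\ge s$. Fix such an $s$ with $e^{H(T-s)}\le5/4$. The nonempty compact sets $\{\xi\in[0,1]^N:\osc\Phi_d(t,s)\xi\ge1/2\}$ decrease with $t$, so they share a point $\xi$. Take $X^{[d]}(s)=\xi$ and all other coordinates zero. Then (\ref{duh}) gives $E\ge1/4$ on $[s,T)$.
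\end{IEEEproof}

\begin{theorem}\label{rob}
Suppose Assumptions \ref{lip}--\ref{sum} hold, and let $\kappa\ge1$. Obtain $\widehat M^{[d]}$ from $M^{[d]}$ by multiplying each off-diagonal entry by its own measurable function with values in $[1/\kappa,\kappa]$ and restoring zero row sums. Then (\ref{rough}) realizes PT synchronization if and only if the nominal network satisfies (\ref{for}).
\end{theorem}

\begin{IEEEproof}
By Lemma \ref{lin} and Theorem \ref{coop}, it suffices to show that ergodicity of a dimension does not depend on the factors. Drop the index $d$. Near $T$ the digraph is fixed. If $\sigma_1=0$, it has two disjoint nonempty node sets without leaving arcs, so ergodicity fails for all factors. Assume $\sigma_1>0$.

\emph{Step 1: two walkers.} On vectors indexed by pairs of nodes, define the cooperative matrix $\widehat G(t)$ by $(\widehat Gv)_{ii}=0$ and
\begin{align*}
(\widehat Gv)_{ij}=\sum_k\widehat M_{ik}(v_{kj}-v_{ij})+\sum_k\widehat M_{jk}(v_{ik}-v_{ij}),\qquad i\ne j.
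\end{align*}
Let $\Psi(t,s)$ be its transition matrix, let $h$ be the indicator of $\{i\ne j\}$, and put $P(t,s)=\|\Psi(t,s)h\|$. Run two independent walkers with jump rates $\widehat M$ backward in time, from nodes $i$ and $j$ at time $t$ to time $s$. Then $(\Psi(t,s)h)_{ij}$ is the probability that they never meet.

Since $\Psi(t,s)h\le P(t,s)h$, the function $P$ is submultiplicative. If $\dot\xi=\widehat M\xi$, the differences $v_{ij}=\xi_i-\xi_j$ solve $\dot v=\widehat Gv$, so $\tau(\Phi)\le P$. Conversely, the walkers coincide at time $s$ with probability $\sum_k\Phi_{ik}\Phi_{jk}\ge(1-\tau(\Phi))^2/N$. Thus $\tau(\Phi)\le1/2$ implies $P\le1-1/(4N)$. Ergodicity is therefore equivalent to $P(t,s)\to0$ for all late $s$.

\emph{Step 2: barriers.} Define $G$ in the same way from the nominal matrix. As $\sigma_1>0$, the expected meeting times under the frozen matrix $G(t)$ are finite. They form the unique solution of $Gv=-h$, $v_{ii}=0$, so they lie in $\HH$. Let $1/\mu$ be the largest of them, and let $y$ be their vector multiplied by $\mu$. Then
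\begin{align*}
0\le y\le h,\qquad\|y\|=1,\qquad Gy=-\mu h,\qquad\int^T\|\dot y\|<\infty .
\end{align*}
Let $a,b$ range over pairs, put $k(\lambda)=\#\{b:y_b\le\lambda\}$, and define
\begin{align*}
v^\pm_a=\int_0^{y_a}\kappa^{\pm2k(\lambda)}\,d\lambda .
\end{align*}
These are Lipschitz functions of $y$, so $\int^T\|\dot v^\pm\|<\infty$. Write $k_a=k(y_a)$. We have $k(\lambda)\ge k_a$ for $\lambda\ge y_a$ and $k(\lambda)\le k_a-1$ for $\lambda<y_a$. Treating the two signs of $y_b-y_a$ separately, we get, for $b\neq a$,
\begin{align*}
\widehat G_{ab}(v_b^+-v_a^+)&\ge\kappa^{2k_a-1}G_{ab}(y_b-y_a),\\
\widehat G_{ab}(v_b^--v_a^-)&\le\kappa^{1-2k_a}G_{ab}(y_b-y_a).
\end{align*}
Sum over $b$ and put $D=\kappa^{2N^2}$. Then
\begin{align*}
0\le v^-\le y\le v^+\le Dh,\qquad\widehat Gv^+\ge-D\mu h,\qquad\widehat Gv^-\le-\mu h/D .
\end{align*}

\emph{Step 3: comparison.} Insert $v^-$ and $v^+$ into
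\begin{align*}
v(t)=\Psi(t,s)v(s)+\int_s^t\Psi(t,r)\big(\dot v-\widehat Gv\big)(r)\,dr .
\end{align*}
Since $\Psi(t,r)h\ge\Psi(t,s)h$ for $r\ge s$, we obtain, respectively,
\begin{align*}
P(t,s)\int_s^t\mu\le D\Big(1+\int_s^T\|\dot v^-\|\Big),\qquad
DP(t,s)\ge1-\int_s^T\big(\|\dot v^+\|+D\mu\big).
\end{align*}
Hence the dimension is ergodic if and only if $\int^T\mu=\infty$. This condition involves only the nominal matrix.
\end{IEEEproof}

\begin{remark}
Weighting by rank, as in $v^\pm$, is adapted from \cite{HT}. Order-of-magnitude hypotheses with one small parameter appear in \cite{Tsi}, and classes of functions whose bounded ratios have bounded variation appear in \cite{AF}.
\end{remark}

\subsection{Regulators that are only monotone}
We now remove Assumption \ref{hardy}. The networks in the next theorem synchronize under every common admissible regulator.

\begin{theorem}\label{und}
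Fix $T$, $\eta$ and an $f$ satisfying Assumption \ref{lip}, and let $W=4$ and $\Gamma^w=I$. No algorithm can decide, from four rational cooperative OCMs with irreducible sum, whether (\ref{model}) realizes PT synchronization for all admissible $\C_1,\ldots,\C_4$. The same is true if $\eta$ may be chosen after the regulators.
\end{theorem}

\begin{IEEEproof}
By Lemma \ref{lin}, we may take $n=1$ and $f=0$. Consider a probabilistic automaton with letters $1,2$. We may assume $q_0\notin Q_+$, since otherwise the value is $1$. We construct OCMs with two properties. If the value is below $1$, all admissible regulators and all $\eta>0$ give PT synchronization. If the value is $1$, some admissible regulators fail for all $\eta>0$. Lemma \ref{value} then proves both claims.

\emph{Step 1: the network.} On the index set $\{o\}\cup(Q\times\{0,1\})$, define three stochastic matrices.
\begin{itemize}
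\item For $a=1,2$, the matrix $Z_a$ moves $(q,0)$ to $(q',1)$ with probability $(\Pi_a)_{qq'}$ and fixes the other indices.
\item The matrix $Z_3$ moves $(q,1)$ to $(q,0)$, moves $o$ to $(q_0,0)$, and fixes the other indices.
\end{itemize}
Delete the indices that cannot be reached from $o$. Let $\mathbf e$ be the unit vector at $o$, and let $\chi$ be the indicator of $\{o\}\cup(Q_+\times\{0,1\})$. Put $Z_4=\chi\mathbf e^\top$ and $J=\one\mathbf e^\top$. All four $Z_w$ are idempotent. On two copies of the index set, define
\begin{align*}
M^w=\begin{pmatrix}Z_w&0\\0&Z_w\end{pmatrix}-I\quad(w\le3),\qquad
M^4=\frac12\begin{pmatrix}J+Z_4&J-Z_4\\J-Z_4&J+Z_4\end{pmatrix}-I .
\end{align*}
These matrices are rational and cooperative. Within each copy, $o$ reaches every node and every node reaches $o$. Each node $(q_0,0)$ has arcs to both copies of $o$. So the sum is irreducible.

Write $x=(x^+,x^-)$ and $g_w=\eta/\C_w$. The vector $x^++x^-$ evolves under $\sum_{w\le3}g_w(Z_w-I)+g_4(J-I)$. Its oscillation is therefore at most $e^{-\int_0^tg_4}$ times the initial one, and tends to zero. Thus PT synchronization holds exactly when $z=x^+-x^-$ always tends to zero, where
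\begin{align}\label{diff}
\dot z=\sum_{w=1}^4g_w(t)(Z_w-I)z .
\end{align}

\emph{Step 2: value $v<1$.} Take independent Poisson processes on $[0,T)$ with intensities $g_w$. Let $w_1,\ldots,w_k$ be the labels of their points in $[0,t]$, in chronological order. The Peano--Baker series shows that the transition matrix of (\ref{diff}) is the expectation of $Z_{w_k}\cdots Z_{w_1}$.

Consecutive occurrences of $Z_4=\chi\mathbf e^\top$ in this product enclose a scalar factor $\mathbf e^\top U\chi\le1$, where $U$ is a product of $Z_1,Z_2,Z_3$. Suppose $U$ contains $Z_3$, and read $U$ from the left. The first $Z_3$ moves $o$ to $(q_0,0)$. From then on, the second coordinate is deterministic, and each factor either applies one letter to the first coordinate or leaves it unchanged. So $\mathbf e^\top U\chi$ is the acceptance probability of a word, and is at most $v$.

By (\ref{old}), labels $3$ and $4$ almost surely occur infinitely often before $T$. The number of such factors thus tends to infinity, and the product tends to zero almost surely. By bounded convergence, $z\to0$.

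\emph{Step 3: value $1$.} For each $k\ge1$, choose a word $a_1\cdots a_j$ with acceptance probability above $1-2^{-k}$. This probability is the $(o,o)$ entry of
\begin{align*}
Z_1Z_2Z_3\,(Z_{a_1}Z_3)\cdots(Z_{a_j}Z_3)\,Z_4 .
\end{align*}
Idempotence gives $e^{c(Z_w-I)}=Z_w+e^{-c}(I-Z_w)\to Z_w$ as $c\to\infty$. On the interval $[k-1,k]$ of an auxiliary time $\theta$, switch on one weight at a time, following this product from right to left, with large constant gains $\tilde g_w$. We can thereby achieve two strict inequalities:
\begin{itemize}
\item each $\tilde g_w$ has integral above $1$ on $[k-1,k]$;
\item for all $\eta\in[1/k,k]$, the transition matrix of $\eta\sum_w\tilde g_w(Z_w-I)$ over $[k-1,k]$ has $(o,o)$ entry above $1-2^{-k}$.
\end{itemize}
Both survive small $L^1$ changes of the gains. So we may take the $\tilde g_w$ smooth, positive, and equal to $1$ near the integers.

All these transition matrices are nonnegative with positive diagonal. Hence, for every fixed $\eta>0$, the $(o,o)$ entry of their product stays bounded away from zero. Lemma \ref{clock} turns the $\tilde g_w$ into admissible regulators without changing the orbits. For these regulators, the solution of (\ref{diff}) with $z(0)=\mathbf e$ does not tend to zero.
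\end{IEEEproof}

\begin{remark}
Concatenating words with summable rejection probabilities is a device from probabilistic B\"uchi automata \cite{BBG}. The idempotent weights and the Poisson representation make it work in continuous time, where several weights can act at once. The contrast with the decidability result of \cite{BO} arises although we ask only that each gain have a divergent integral.
\end{remark}

\section{Numerical Examples}\label{ex}
Both examples are computed in closed form. Take $N=4$, $n=1$, $\Gamma^1=\Gamma^2=1$ and
\begin{align*}
M^1=\begin{pmatrix}-1&1&0&0\\1&-2&1&0\\0&1&-2&1\\0&0&1&-1\end{pmatrix},\qquad
M^2=\begin{pmatrix}0&0&0&0\\1&-1&0&0\\0&0&-1&1\\0&0&0&0\end{pmatrix}.
\end{align*}
The first weight is an undirected path, and alone it synchronizes the network under any admissible regulator. With $a=\eta/\C_1$ and $b=\eta/\C_2$, the eigenvalues of $A$ are $-(2a+b)$ and the roots of $\lambda^2+(4a+b)\lambda+2a^2$. Therefore
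\begin{align*}
\alpha=\tfrac12\Big(4a+b-\sqrt{(4a+b)^2-8a^2}\Big),
\end{align*}
and $\alpha\sim2a^2/b$ when $b/a\to\infty$.

\emph{Example 1.} Let $f$ be Lipschitz, $\C_1=(T-t)^2$ and $\C_2=(T-t)^\ell$ with $\ell\ge1$. For $\ell>2$ we have $\alpha\sim2\eta(T-t)^{\ell-4}$. By Theorems \ref{main} and \ref{coop}, PT synchronization holds exactly when $\ell\le3$. For $\ell>3$ it fails for every $\eta$, although both weights are cooperative and both regulators are admissible. For comparison, when $f=0$, the balance conditions of \cite{HT,SJ} cover $\ell\le2$. The condition of \cite{MG} becomes $\sum_pp^{-2(\ell-2)}=\infty$ and covers $\ell\le5/2$.

At $\ell=3$ we have $\delta=2\eta$. The inputs vanish at $T$ if $\eta>1/2$, and can be unbounded if $\eta<1/2$. The criterion also resolves logarithmic corrections: $\C_2=(T-t)^3/\ln^q\frac{eT}{T-t}$ gives PT synchronization exactly when $q\le1$.

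\emph{Example 2.} Without Assumption \ref{hardy}, (\ref{new}) is not sufficient. Let $f=0$, $\eta=1$, $z_1=x_1-x_4$ and $z_2=x_2-x_3$. Then
\begin{align*}
\dot z_1=a(z_2-z_1),\qquad\dot z_2=(a+b)(z_1-z_2)-2az_2 ,
\end{align*}
and this system preserves the componentwise order. In an auxiliary time $\theta$, let cycle $k\ge2$ use $(a,b)=(1,0)$ for a time $1/k$, and then $(a,b)=(0,1)$ for a long time. Starting from $z=\one$, both coordinates stay in $[1-2\theta,1]$ during the first phase, so $z_1\ge1-k^{-2}$ at its end. The second phase brings $z_2$ close to $z_1$. The cycle thus maps $\one$ strictly above $(1-2k^{-2})\one$, and it adds $(2-\sqrt2)/k>1/(2k)$ to $\int\alpha$. These strict inequalities survive smoothing the gains to positive functions. Lemma \ref{clock}, which preserves $\int\alpha$, then gives admissible regulators that satisfy (\ref{new}) but do not synchronize the network.

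\section{Conclusion}\label{con}
We have examined the improper integral test for PT synchronization of MWDCNs with Lipschitz nodes when each weight has its own regulator. For regulators in a Hardy field and uniformly bounded frozen transients, the exact test is the integral of the instantaneous spectral gap. For diagonal ICMs with cooperative sum matrices, this test is a ratio of forest weights and tolerates bounded measurable factors on the links. The input threshold is then $\delta=1$, and we have not treated the input at this boundary value. For regulators that are only monotone, it is undecidable whether the separate integrals of four weights guarantee PT synchronization. The cases of two and three weights are left open.

\end{document}
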